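# Exact Error Amplification of Token-Wise Importance Sampling in Asynchronous RLVR with Multiple Actor Versions

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous system for reinforcement learning with verifiable rewards (RLVR) trains on responses from several actor versions at once. Bai, Yao and Zhang proved that, on a finite generation tree, token-wise importance weighting with full future KL credit has the proximal optimizer as its only stationary policy under any such mixture. Their theorem requires the update to vanish exactly in every logit direction. We strengthen it to an error bound that holds at every policy, and we determine the best constant for every number $K$ of versions and every length limit $T$. The constant is $2T-1$ for one version, $T^2-T+1$ for two, and $2F_{T+3}-2T-3$ for three, where $F_n$ is the $n$th Fibonacci number. We also remove the length limit. If the actors continue with probability at most $\gamma<1$ at each token, uniqueness is guaranteed exactly when $\gamma+\dots+\gamma^{K-1}<1$. For versions whose token probabilities agree within a factor $1+\delta$, the constant is at most $3Te^{\delta^2T}$, and an exponent of order $\delta^2T$ is necessary. Finally, using the pooled mixture as the denominator of the token ratio restores the constant $2T-1$, and uniqueness for every $\gamma<1$, with any number of versions.

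## 1 Introduction

In asynchronous RLVR, actors keep generating while the learner changes, so one training batch can contain responses from several policy versions (Fu et al., 2025). A common correction weights each token by the ratio of its learner probability to the probability logged by its actor. This avoids a product of ratios over the response, at the price of a biased gradient.

Bai et al. (2026a, Theorem 1) show that this bias need not move the solution. They combine the token ratio with the full future KL cost relative to a proximal reference. The expected update is then zero precisely at the proximal optimizer, for one stale actor or for any mixture. The theorem assumes a finite generation tree, an exact population update, and a parameterization that can move every token log-odds independently.

These assumptions force the update to vanish exactly at every history. A model with shared parameters, an optimizer stopped early, or a slightly biased advantage leaves a residual, and the theorem then gives no conclusion. Carrying a residual directly through its backward induction loses a factor of order $3^T$ on responses of length $T$, even for a single actor. The induction also has no starting point when responses have no length limit.

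We determine the true loss. It depends on the number of actor versions, which plays no role in the exact theorem. The loss is linear in $T$ for one version, quadratic for two, and exponential for three or more. The same growth rate decides whether uniqueness survives without a length limit.

**Contributions.** Theorem 1 bounds the distance to the proximal optimizer, and the objective gap, by the residual of the update. It needs neither realizability nor a rank condition, and both constants are optimal for all $K$ and $T$. Its zero-residual case is the theorem of Bai et al. Theorem 4 gives a necessary and sufficient condition for the uniqueness guarantee to extend to unbounded lengths. Theorem 5 identifies the order of the exponent when the versions are close. Section 4 changes the denominator of the token ratio so that every mixture has the guarantees of a single actor.

## 2 Related Work

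**Proximal targets under off-policy sampling.** The closest result is Theorem 1 of Bai et al. (2026a). We use their update and their expression for its mean under a mixture. The update builds on the Future-KL gradient of Yao et al. (2026), and its cancellation at the optimizer is soft path consistency (Nachum et al., 2017; 2018). Bai et al. also prove convergence of the tabular flow, and a finite-sample guarantee for a projected variant in a realizable linear model with small aggregate mismatch.

Cao et al. (2026) characterize the response-level weights and baselines that keep the optimizer stationary. They also bound the objective gap through the variance of the regularized return. Bai et al. (2026b) analyze score centering with a token-level KL penalty toward the behavior policy. To our knowledge, the dependence of the error on the number of logged versions has not been determined before.

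**Error propagation.** Converting local residuals into global error bounds is a classical part of approximate dynamic programming (Munos, 2003). Harutyunyan et al. (2016) give contraction conditions for off-policy returns with uncut traces, and Munos et al. (2016) obtain contraction by cutting them. Those results concern value iteration. Our Corollary 3 uses compatible function approximation in the manner of Kakade (2001) and Agarwal et al. (2021). The main proof follows the general strategy of establishing a sharp martingale inequality through a concave auxiliary function (Burkholder, 1984).

**Multiple behavior policies.** Dividing by a mixture density is the balance heuristic of Veach and Guibas (1995), used for logged bandit data by Agarwal et al. (2017). There it reduces the variance of an unbiased estimator. Section 4 applies it token by token, where it changes the expected update and its sensitivity to error.

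## 3 Approximate Stationarity and the Proximal Target

We ask how far a policy can be from the proximal optimizer when its token-wise update is small. All statements concern one prompt. They apply to each prompt separately, and the objective bounds can then be averaged.

Fix a reference $\pi_k$, a terminal reward $R(\tau)\in[0,1]$ and $\beta>0$. The proximal objective and its maximizer are

$$
J(\pi)=\mathbb E_\pi R-\beta D_{\rm KL}(\pi\|\pi_k),\qquad
\pi^*(\tau)=\pi_k(\tau)e^{R(\tau)/\beta}/Z. \tag{1}
$$

A response $\tau=(a_1,\dots,a_{|\tau|})$, with histories $h_i=a_{<i}$, is generated by version $\mu_v$ with probability $\alpha_v$, where $v\in\{0,\dots,K-1\}$. With a history-only baseline $b$ and score $\psi=\nabla_\theta\log\pi$, the token-wise update at $\pi=\pi_\theta$ is

$$
M(\theta)=\mathbb E\sum_i\frac{\pi(a_i\mid h_i)}{\mu_v(a_i\mid h_i)}\,\widehat A_i\,\psi(h_i,a_i),\qquad
\widehat A_i=R-b(h_i)-\beta\sum_{j\ge i}\log\frac{\pi(a_j\mid h_j)}{\pi_k(a_j\mid h_j)}. \tag{2}
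$$

Let $\mu_v(h)$ be the probability that version $v$ reaches $h$. Put $m_v(h)=\alpha_v\mu_v(h)$, $d(h)=\sum_vm_v(h)$ and $\omega_v(h)=m_v(h)/d(h)$. The token ratio cancels $\mu_v(a\mid h)$, so

$$
M(\theta)=\sum_hd(h)\sum_a\pi(a\mid h)A(h,a)\psi(h,a),\qquad
A(h,a)=\sum_v\omega_v(h)\,\mathbb E_{\mu_v}[\widehat A_i\mid h_i=h,a_i=a]. \tag{3}
$$

Write $\operatorname{osc}$ for maximum minus minimum. The **residual** of $\pi$ is

$$
\varepsilon(\pi)=\sup_h\ \operatorname*{osc}_a A(h,a).
$$

With independent logits, the $(h,a)$ coordinate of $M$ is $d(h)\pi(a\mid h)\{A(h,a)-\mathbb E_{\pi(\cdot\mid h)}A(h,\cdot)\}$. Thus $\varepsilon$ measures the update after the visitation and action probabilities have been divided out, as in a natural-gradient step. We call $\pi$ **stationary** if $\varepsilon(\pi)=0$, that is, if all these coordinates vanish.

Set $G_n=0$ for $n\le0$, and define

$$
G_n=1+\sum_{j=1}^{K-1}G_{n-j}\quad(n\ge1),\qquad
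\kappa_K(T)=1+2\sum_{n=1}^{T-1}G_n. \tag{4}
$$

**Theorem 1 (Exact error amplification).** *Assume the support and length conditions (B1)–(B2) of Appendix A.1, with $K$ versions and at most $T$ tokens per response. Every policy $\pi$ satisfies*

$$
\operatorname*{osc}_\tau\log\frac{\pi(\tau)}{\pi^*(\tau)}\le\kappa_K(T)\,\frac{\varepsilon(\pi)}{\beta},
\qquad
J(\pi^*)-J(\pi)\le\kappa_K(T)^2\,\frac{\varepsilon(\pi)^2}{8\beta}. \tag{5}
$$

*Moreover, $\varepsilon(\pi^*)=0$. For every $K,T\ge1$, neither inequality holds with a smaller constant in place of $\kappa_K(T)$, even for a vocabulary of three tokens.*

The proof is in Appendix A. Table 1 evaluates the constant. For $K\ge3$, let $\lambda_K\in(1,2)$ solve $\sum_{j=1}^{K-1}\lambda^{-j}=1$. In particular, $\lambda_3$ is the golden ratio.

*Table 1: The optimal constant, with $F_1=F_2=1$.*

| Number of versions | $\kappa_K(T)$ |
|---|---|
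| $K=1$ | $2T-1$ |
| $K=2$ | $T^2-T+1$ |
| $K=3$ | $2F_{T+3}-2T-3$ |
| fixed $K\ge3$ | $\Theta(\lambda_K^T)$ |
| $K\ge T-1$ | $2^T-1$ |

**Remark 2.** Equation (3) averages the continuations after token $a$ using the version posterior from before that token. With one version there is no discrepancy. With two, the disagreement between their continuation values propagates through the probability kernel $\omega_1\mu_0+\omega_0\mu_1$, so errors only add. With three, a disagreement between two versions can split into two disagreements with the third.

**Corollary 3 (Shared parameters and biased credit).** *Assume (B1)–(B2).*

*(a) Let $\pi_\theta$ be any differentiable class, which need not contain $\pi^*$. Let $w$ be the minimum-norm minimizer of $\sum_hd(h)\operatorname{Var}_{a\sim\pi_\theta}[A-w^\top\psi]$, and put $\varepsilon_{\rm app}=\max_h\operatorname{osc}_a(A-w^\top\psi)$. Then (5) holds with $\varepsilon_{\rm app}+\max_h\operatorname{osc}_aw^\top\psi$ in place of $\varepsilon(\pi_\theta)$. The second term vanishes when $M(\theta)=0$.*

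*(b) Suppose a tabular update uses $A+\xi$ in place of $A$ in (3). Each of its zeros satisfies (5) with $\max_h\operatorname{osc}_a\xi(h,a)$ in place of $\varepsilon(\pi)$, and the constants are again optimal.*

The rank condition of Bai et al. makes the fit in (a) exact, so $\varepsilon_{\rm app}=0$. This recovers their equivalence $M(\theta)=0\iff\pi_\theta=\pi^*$.

We next remove the length limit. Call a policy **bounded** if $\sup_{h,a}|\log(\pi(a\mid h)/\pi_k(a\mid h))|<\infty$.

**Theorem 4 (Uniqueness without a length limit).** *Assume (B1) and (B3), so that every version continues with probability at most $\gamma<1$ at each history. Put $\Gamma=\sum_{j=1}^{K-1}\gamma^j$.*

*(a) If $\Gamma<1$, then $\pi^*$ is the unique bounded stationary policy. For every bounded $\pi$ and all responses $\tau,\tau'$,*

$$
\left|\log\frac{\pi(\tau)}{\pi^*(\tau)}-\log\frac{\pi(\tau')}{\pi^*(\tau')}\right|
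\le\frac{|\tau|+|\tau'|}{1-\Gamma}\cdot\frac{\varepsilon(\pi)}\beta. \tag{6}
$$

*(b) If $\Gamma\ge1$, there are a tree, a reference and $K$ such versions for which every reward admits a continuum of bounded stationary policies that terminate almost surely.*

The proof is in Appendix B. With one or two versions, uniqueness holds for every $\gamma<1$. With three, it is guaranteed exactly when $\gamma<(\sqrt5-1)/2$.

The extremal versions in Theorems 1 and 4 are far apart. Closeness reduces the exponent but does not eliminate it.

**Theorem 5 (Nearby versions).** *Assume (B1)–(B2), and suppose $\mu_u(a\mid h)\le(1+\delta)\mu_v(a\mid h)$ for all $u,v,h,a$.*

*(a) For every $K$, (5) holds with $3Te^{\delta^2T}$ in place of $\kappa_K(T)$.*

*(b) There is an absolute $c_0>0$ with the following property. For all $\delta\in(0,1]$ and $T\ge1$, there are three equally weighted such versions on binary tokens for which both inequalities in (5) require a constant of at least $c_0\delta e^{c_0\delta^2T}$. This holds even when $\pi^*$ is the behavior mixture and $\pi$ is arbitrarily close to it.*

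The proof is in Appendix C. An exponent of order $\delta^2T$ also governs the worst-case variance of a product of $T$ token ratios. Token-wise weighting avoids that variance, but with three logged versions an exponent of the same order can reappear in the sensitivity of the solution.

**Scope of the guarantees.** These are worst-case statements about the population update. The lower bounds use constructed behavior policies, and we do not claim that typical training runs produce them. We do not bound $\varepsilon_{\rm app}$ for a particular architecture or prove convergence of an optimizer.

## 4 Algorithm

A mixture of versions is itself an autoregressive policy, with token probabilities

$$
\bar\mu(a\mid h)=\frac{d(ha)}{d(h)}=\sum_v\omega_v(h)\mu_v(a\mid h). \tag{7}
$$

The same responses can therefore be treated as coming from one actor.

**Pooled update.**

1. **Score the response.** Compute its token probabilities under each version in the mixture.
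2. **Track the posterior.** Start from $\omega_v=\alpha_v$. At each token, compute (7) and then replace $\omega_v$ by $\omega_v\mu_v(a\mid h)/\bar\mu(a\mid h)$.
3. **Take the step.** Use (2) with $\bar\mu$ in place of $\mu_v$ in the denominator.

The update still has one ratio per token and no critic. It costs $K-1$ additional scoring passes per response.

**Corollary 6 (Pooling removes the dependence on $K$).** *Define $A$ and $\varepsilon$ from the pooled update. For any number of versions, the following hold.*

*(a) Under (B1)–(B2), (5) holds with constant $2T-1$.*

*(b) Under (B1) and (B3), $\pi^*$ is the unique bounded stationary policy for every $\gamma<1$.*

*(c) Under (B1)–(B2), if $\max\{\pi(\tau),\pi^*(\tau)\}\le C\bar\mu(\tau)$ for all $\tau$, then*

$$
J(\pi^*)-J(\pi)\le\frac C\beta\sum_hd(h)\operatorname{Var}_{a\sim\bar\mu(\cdot\mid h)}A(h,a).
$$

The proof is in Appendix D. Part (c) shows that, under response-level coverage, a small average residual suffices.

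## 5 Conclusion

On a finite tree, every behavior mixture gives the token-wise update the same stationary policy, but mixtures differ greatly in how they amplify error. We have determined the worst-case amplification exactly and found the threshold at which uniqueness fails for unbounded lengths. Pooling the denominator gives any mixture the guarantees of a single actor. How much amplification occurs along actual training runs remains open.

## A The Exact Constant on Finite Trees

We first reduce Theorem 1 to a linear inequality. We then prove a one-step estimate, iterate it, and construct matching instances.

### A.1 Assumptions and Linear Reduction

**(B1) Support.** The vocabulary is finite and every $\alpha_v$ is positive. The reference, the versions and all learner policies give positive probability to every allowed token.

**(B2) Bounded length.** Every response has at most $T$ tokens.

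**(B3) Geometric stopping.** The tree may be infinite, and the reference terminates almost surely. At each history, every version gives total probability at most $\gamma<1$ to the nonterminal children.

For a function $X$ on responses, define

$$
Y_v(h)=\mathbb E_{\mu_v}[X\mid h],\qquad
r(h,a)=\sum_v\omega_v(h)Y_v(ha),\qquad
\|r\|=\sup_h\operatorname*{osc}_ar(h,a). \tag{A.1}
$$

At a complete response, $Y_v(\tau)=X(\tau)$ for all $v$.

Take $X=\log(\pi/\pi^*)$. By (1), $R-\beta\log(\pi(\tau)/\pi_k(\tau))=\beta\log Z-\beta X(\tau)$. Hence $\widehat A_i+\beta X(\tau)$ depends only on $h_i$, and $A(h,a)+\beta r(h,a)$ depends only on $h$. Therefore

$$
\varepsilon(\pi)=\beta\|r\|. \tag{A.2}
$$

In particular, $\varepsilon(\pi^*)=0$.

Conversely, on a finite tree any function $X$ defines policies $\pi_\zeta\propto\pi^*e^{\zeta X}$ with residual $\beta|\zeta|\|r\|$. The Gibbs identity and differentiation of the log-partition function give

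$$
J(\pi^*)-J(\pi_\zeta)=\beta D_{\rm KL}(\pi_\zeta\|\pi^*)=\beta\int_0^\zeta z\operatorname{Var}_{\pi_z}(X)\,dz. \tag{A.3}
$$

Any full-support law can serve as $\pi^*$, for any reward, by choosing $\pi_k\propto\pi^*e^{-R/\beta}$.

### A.2 A One-Step Estimate

At a nonterminal history, define the defect

$$
e_v(h)=Y_v(h)-\sum_a\mu_v(a\mid h)r(h,a)
=\sum_{u\ne v}\omega_u(h)\sum_a\mu_v(a\mid h)\{Y_v(ha)-Y_u(ha)\}. \tag{A.4}
$$

Terminal children contribute zero to the last sum. If $K=1$, the defect vanishes, so assume $K\ge2$ in this subsection.

For a set $S$ of versions not containing $v$, write $m_S=\sum_{u\in S}m_u$. For $1\le j\le K-1$, put

$$
q_v(S,h)=\frac{m_S(h)}{m_v(h)+m_S(h)},\qquad
p_{v,j}(h)=\min_{S\not\ni v,\ |S|=K-j}q_v(S,h).
$$

Then $0\le p_{v,j}\le1$ and $p_{v,1}=1-\omega_v$. Say that $c\in[0,\infty)^{K-1}$ **controls** $h$ if

$$
|e_v(h)|\le\sum_{j=1}^{K-1}c_j\,p_{v,j}(h)\quad\text{for every }v.
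$$

Write $|c|=\sum_jc_j$.

**Lemma A.1.** *Suppose every version gives probability at most $\gamma\le1$ to the nonterminal children of $h$, and $c$ controls all these children. Then $h$ is controlled by*

$$
\gamma\,\bigl(\|r\|+|c|,\ c_1,\dots,c_{K-2}\bigr). \tag{A.5}
$$

*Proof.* Fix $v$.

**Step 1: bound two defects together.** Let $u\ne v$, and let $S$ consist of $K-1-j$ versions other than $u$ and $v$. At any history,

$$
p_{v,j}+p_{u,j}\le q_v(S\cup\{u\})+q_u(S\cup\{v\})
=1+\frac{m_S}{m_S+m_u+m_v}\le1+q_v(S).
$$

When $j=K-1$, the set is empty and $q_v(S)=0$.

At a nonterminal child $h'$, any two averages of $r(h',\cdot)$ differ by at most $\|r\|$. Thus, for any choice of sets $S_{j,u}$ of the kind above,

$$
|Y_v(h')-Y_u(h')|\le\|r\|+|e_v(h')|+|e_u(h')|
\le\|r\|+|c|+\sum_{j=1}^{K-2}c_j\,q_v(S_{j,u},h'). \tag{A.6}
$$

**Step 2: average over the token.** The function $\phi(x,y)=xy/(x+y)$ is concave and homogeneous of degree one, hence superadditive. It is also nondecreasing in both arguments. Summing over nonterminal children,

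$$
\sum_a\mu_v(a\mid h)q_v(S,ha)
=\sum_a\frac{\phi(m_v(ha),m_S(ha))}{m_v(h)}
\le\frac{\phi(\gamma m_v(h),\gamma m_S(h))}{m_v(h)}=\gamma q_v(S,h).
$$

Use the same sets $S_{j,u}$ at all children. Substituting (A.6) into (A.4) gives

$$
|e_v(h)|\le\gamma(\|r\|+|c|)\,p_{v,1}(h)
+\gamma\sum_{j=1}^{K-2}c_j\sum_{u\ne v}\omega_u(h)\,q_v(S_{j,u},h). \tag{A.7}
$$

**Step 3: average over the other version.** Fix $j\le K-2$, and let $S$ attain the minimum in $p_{v,j+1}(h)$, so that $|S|=K-1-j$. For $u\notin S$, choose $S_{j,u}=S$. For $u\in S$, choose any permitted set and bound $q_v$ by one. With $\omega_S=\sum_{u\in S}\omega_u$, the inner sum in (A.7) is at most

$$
\omega_S+(1-\omega_S-\omega_v)\,q_v(S,h)=q_v(S,h)=p_{v,j+1}(h),
$$

because $(\omega_S+\omega_v)q_v(S,h)=\omega_S$. This proves the lemma. □

### A.3 Proof of Theorem 1

**Step 1: iterate the estimate.** Suppose $K\ge2$. We claim that $\|r\|(G_{n-1},\dots,G_{n-K+1})$ controls every nonterminal history with at most $n$ tokens remaining. For $n=1$, the defect is zero. Lemma A.1 with $\gamma=1$, together with recursion (4), gives the induction step. At such a history, for all $a$ and $v$,

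$$
|r(h,a)-Y_v(h)|\le\|r\|+|e_v(h)|\le G_n\|r\|. \tag{A.8}
$$

This also holds for $K=1$, where $e_v=0$ and $G_n=1$.

**Step 2: sum along a response.** For $i\ge2$, the number $r(h_{i-1},a_{i-1})$ is a convex combination of the $Y_v(h_i)$. By (A.8),

$$
|r(h_i,a_i)-r(h_{i-1},a_{i-1})|\le G_{T-i+1}\|r\|.
$$

At the final token, $r=X(\tau)$. At the first token, any two values of $r$ differ by at most $\|r\|$. Thus every function $X$ satisfies

$$
\operatorname{osc}X\le\kappa_K(T)\|r\|. \tag{A.9}
$$

With (A.2), this is the first inequality in (5). The second follows from (A.3) at $\zeta=1$ and the bound $\operatorname{Var}(X)\le(\operatorname{osc}X)^2/4$.

**Step 3: construct rotating versions.** Use tokens $\{0,1,\mathrm{stop}\}$. A response ends at stop or after $T$ tokens. After $t$ tokens, give version $v$ the **rank** $(v-t)\bmod K$, and call the version of rank zero the **leader**. With each token, the leader moves to rank $K-1$ and all other ranks decrease by one.

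The leader prefers stop. If $K\ge2$, rank $K-1$ prefers token 1. All other ranks prefer token 0. Each version gives unnormalized weight one to its preferred token. It gives each other token weight $\eta^{KT}$ if it is the leader, and weight $\eta$ otherwise. Let $\alpha_v\propto\eta^{vT}$.

At a nonterminal history of length $t$, the version of rank $j$ has $m_v(h)\sim\eta^{T(t+j)+l}$ as $\eta\downarrow0$. Here $l\le t<T$ counts the nonpreferred tokens it emitted while not the leader. Hence $\omega(h)$ converges to the point mass on the leader, and each version converges to its preferred token.

Work first in this limit. Write $Y_{[j]}(h)$ for the value of the version of rank $j$ at $h$. Then

$$
r(h,a)=Y_{[K-1]}(ha).
$$

**Step 4: label the responses.** Call a labeling $X$ of a subtree *admissible* if $\operatorname{osc}_ar\le1$ throughout that subtree. Negating a labeling or adding a constant preserves admissibility. We claim the following at every history $h$ of length $T-n$ containing no stop.

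- (i) For each $0\le i\le K-2$, some admissible labeling has $Y_{[i]}(h)-Y_{[K-1]}(h)=G_n+\dots+G_{n-i}$.
- (ii) Some admissible labeling has a response $\tau$ with $X(\tau)-Y_{[K-1]}(h)=G_1+\dots+G_n$.

For $n=0$, all these quantities are zero. Let $n\ge1$ and $K\ge2$, and set $X(h\,\mathrm{stop})=0$. Below $h1$, use the negative of labeling (i) for $(n-1,K-2)$, shifted so that $r(h,1)=-1$. Then

$$
Y_{[K-1]}(h)=Y_{[K-2]}(h1)=-1-(G_{n-1}+\dots+G_{n-K+1})=-G_n.
$$

Below $h0$, use an admissible labeling shifted so that $r(h,0)=0$. The combined labeling is admissible.

Since $Y_{[0]}(h)=0$, claim (i) holds for $i=0$. For $i\ge1$, choose labeling (i) for $(n-1,i-1)$ below $h0$. Then $Y_{[i]}(h)=Y_{[i-1]}(h0)=G_{n-1}+\dots+G_{n-i}$, as required. For (ii), choose labeling (ii) for $n-1$ below $h0$.

If $K=1$, claim (i) is empty. For (ii), set $X=-1$ at $h\,\mathrm{stop}$ and below $h1$, and treat $h0$ as before.

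**Step 5: attain the constants.** At the root, label stop by zero. Below token 0, use labeling (ii) for $n=T-1$, shifted so that the root value of $r$ is $0$. Below token 1, use its negative, shifted so that the root value of $r$ is $-1$. Then $\operatorname{osc}X\ge\kappa_K(T)$ and $\|r\|=1$ in the limit.

Keep this $X$ fixed. The tree is finite, so $\|r\|\to1$ along the full-support instances with $\eta\downarrow0$. This proves that the first constant is optimal.

For the second, let $\pi^*$ put mass arbitrarily close to $1/2$ on each of a maximizer and a minimizer of $X$. By (A.3),

$$
\lim_{\zeta\to0}\frac{\beta\{J(\pi^*)-J(\pi_\zeta)\}}{\varepsilon(\pi_\zeta)^2}
=\frac{\operatorname{Var}_{\pi^*}(X)}{2\|r\|^2},
$$

which is arbitrarily close to $\kappa_K(T)^2/8$. □

**The entries of Table 1.** For $n\ge1$, recursion (4) gives $G_n=1$, $G_n=n$ and $G_n=F_{n+2}-1$ when $K=1,2,3$, respectively. It gives $G_n=2^{n-1}$ for $1\le n\le K$. For $K\ge3$, the sequence $G_n+1/(K-2)$ satisfies the homogeneous recursion with positive initial values. It therefore lies between two positive multiples of $\lambda_K^n$.

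## B Responses Without a Length Limit

Below the threshold, iterating Lemma A.1 takes the place of backward induction. At the threshold, we construct a nonconstant $X$ with zero residual, working outward from the root.

### B.1 Proof of Theorem 4(a)

**Step 1: obtain an initial bound.** We have $\pi^*(a\mid h)=\pi_k(a\mid h)Z(ha)/Z(h)$, where $Z(h)=\mathbb E_{\pi_k}[e^{R/\beta}\mid h]\in[1,e^{1/\beta}]$. Thus $\pi^*$ is bounded.

For a bounded $\pi$, let $L=\sup_{h,a}|\log(\pi(a\mid h)/\pi^*(a\mid h))|$ and $B=L/(1-\gamma)$. The expected remaining length under each version is at most $1/(1-\gamma)$. Hence (A.1) is well defined for $X=\log(\pi/\pi^*)$, $\|r\|$ is finite, and

$$
\left|Y_v(h)-\log\frac{\pi(h)}{\pi^*(h)}\right|\le B. \tag{B.1}
$$

For $K\ge2$, (A.4) now shows that $(2B,0,\dots,0)$ controls every nonterminal history.

**Step 2: iterate.** By Lemma A.1, every iterate of this vector under (A.5) also controls every such history. A nonzero eigenvalue $x$ of the linear part of (A.5) satisfies $\sum_{j=1}^{K-1}(\gamma/x)^j=1$. Since $\Gamma<1$, this forces $|x|<1$. The iterates therefore converge to the fixed point $c_j=\gamma^j\|r\|/(1-\Gamma)$. It follows that

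$$
|r(h,a)-Y_v(h)|\le\|r\|+|c|=\frac{\|r\|}{1-\Gamma}.
$$

For $K=1$, the same bound is immediate, with $\Gamma=0$. Summing along the two responses as in Appendix A.3 proves (6).

**Step 3: normalize.** If $\pi$ is stationary, (6) shows that $X$ is a constant $x_0$. Then (B.1) gives $\pi(h)\le e^{x_0+B}\pi^*(h)$ at every history. Since $\pi^*$ terminates almost surely, so does $\pi$. Both laws thus have total mass one on finite responses, which gives $x_0=0$ and $\pi=\pi^*$. Conversely, $\pi^*$ is stationary by (A.2). □

### B.2 Proof of Theorem 4(b)

Decrease $\gamma$ if necessary so that $\Gamma=1$. Use the vocabulary $\{\mathrm{stop},1,\dots,K-1\}$, the uniform reference, and the rotating ranks of Appendix A.3. Only stop ends a response.

**Step 1: choose the versions.** Put $\eta_t=\eta2^{-t}$, with $\eta\in(0,1)$ chosen below. After $t$ tokens, the version of rank $j\ge1$ emits each $a\in\{1,\dots,K-1\}$ with probability

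$$
\gamma\left[(1-\eta_t)\mathbf 1\{a=j\}+\frac{\eta_t}{K-1}\right].
$$

The leader emits each such token with probability $\iota_t$. All remaining probability goes to stop. Give version $v$ the unnormalized prior weight $\iota_{v-K}$.

Choose a positive decreasing sequence $1=\iota_{-K},\iota_{1-K},\dots$ recursively so that, for all $t\ge0$,

$$
\iota_t\le\frac{\gamma\eta_t}{K-1},\qquad
\iota_{t+1-K}\le\eta_tP_t,\qquad
P_t=\prod_{l=0}^{t-1}\frac{\gamma\eta_l}{K-1}\prod_{i=-K}^{t-K}\iota_i.
$$

These versions satisfy (B1) and (B3). At a nonterminal history of length $t$, the leader has unnormalized weight at least $P_t$. The version of rank $j\ge1$ has weight at most $\iota_{t+j-K}\le\eta_tP_t$. Hence the leader's posterior probability is at least $1-K\eta_t$.

**Step 2: invert the backward recursion.** Let $\mathcal Y$ be $\mathbb R^K$ modulo constant vectors. Put $f_j=\gamma+\dots+\gamma^j$, so that $f_0=0$, $f_{K-1}=1$ and $f_j=\gamma(f_{j-1}+1)$. In rank coordinates, equip $\mathcal Y$ with the norm

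$$
\|y\|=\max_{1\le j\le K-1}\frac{|y_{[j]}-y_{[0]}|}{f_j},
$$

and give $\mathcal Y^{K-1}$ the maximum norm.

For a tuple $\mathbf y=(y^a)$ attached to the nonterminal children of $h$, define $\Lambda_h\mathbf y\in\mathcal Y$ by

$$
(\Lambda_h\mathbf y)_v=\sum_{a=1}^{K-1}\mu_v(a\mid h)\{y^a_v-\omega(h)\cdot y^a\}.
$$

Express inputs in the children's ranks and outputs in the ranks at $h$. If $h$ has length $t$, Step 1 shows that the coefficients of $\Lambda_h$ differ by $O_K(\eta_t)$ from those of the map

$$
(\Lambda\mathbf y)_{[0]}=0,\qquad
(\Lambda\mathbf y)_{[j]}=\gamma\bigl(y^j_{[j-1]}-y^j_{[K-1]}\bigr).
$$

Choose $\eta$ so that $\|\Lambda_h-\Lambda\|\le2^{-t-2}$ for all $h$.

Given $z$ with $z_{[0]}=0$, define $Ez=(y^j)$ by

$$
y^j_{[j-1]}=\frac{f_{j-1}}{f_j}z_{[j]},\qquad y^j_{[K-1]}=-\frac{z_{[j]}}{f_j},
$$

with all other coordinates zero. Then $\Lambda E=I$ and $\|E\|\le1$. By the Neumann series, $E_h=E(\Lambda_hE)^{-1}$ is a right inverse of $\Lambda_h$, of norm at most $(1-2^{-t-2})^{-1}$.

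Choose a nonzero $y\in\mathcal Y$ at the root and set $(y(ha))_a=E_hy(h)$. Since $\prod_{t\ge0}(1-2^{-t-2})\ge1/2$, there is a $B$ with $\operatorname{osc}_vy_v(h)\le B$ at every history.

**Step 3: recover $X$.** Choose a representative $\widetilde Y$ of $y$ at the root. Given a representative $\widetilde Y(h)$ of $y(h)$, there is a scalar $o(h)$ such that

$$
\widetilde Y_v(h)=o(h)+\sum_{a=1}^{K-1}\mu_v(a\mid h)\{y_v(ha)-\omega(h)\cdot y(ha)\}\quad\text{for all }v.
$$

Set

$$
\widetilde Y_v(ha)=o(h)+y_v(ha)-\omega(h)\cdot y(ha),\qquad
X(h\,\mathrm{stop})=\widetilde Y_v(h\,\mathrm{stop})=o(h).
$$

Then $\widetilde Y_v$ is a $\mu_v$-martingale with increments bounded by $2B$. The response length has geometric tails, so optional stopping gives $\widetilde Y_v=Y_v$. Therefore $r(h,a)=o(h)$ for every token, and $\|r\|=0$. The function $X$ is nonconstant because the $Y_v$ are not all equal at the root.

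**Step 4: form the policies.** If $\tau$ has $n$ tokens after $h$, then $|X(\tau)-Y_0(h)|\le2Bn$. Since $\pi^*(\tau\mid h)\le e^{1/\beta}\pi_k(\tau\mid h)$, the remaining length has geometric tails under $\pi^*$, uniformly in $h$.

For small $|\zeta|$, the quantity $Z_\zeta(h)=\mathbb E_{\pi^*}[e^{\zeta X}\mid h]$ is therefore finite. The tail bound and Jensen's inequality show that $\log Z_\zeta(h)-\zeta Y_0(h)$ is bounded above and below, uniformly in $h$. Hence

$$
\pi_\zeta(a\mid h)=\pi^*(a\mid h)Z_\zeta(ha)/Z_\zeta(h)
$$

is a bounded policy. Its law on finite responses is $\pi^*e^{\zeta X}/\mathbb E_{\pi^*}e^{\zeta X}$, which has total mass one. It is stationary by (A.2), and different values of $\zeta$ give different policies. □

## C Nearby Actor Versions

The upper bound compares $r$ with conditional expectation under the mixture. The lower bound chooses the versions so that a vector dual to the recursion grows at every level.

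### C.1 Proof of Theorem 5(a)

By (A.9) and scaling, we may assume $\|r\|=1$. Put $\Phi(h)=\mathbb E_{\bar\mu}[X\mid h]=\omega(h)\cdot Y(h)$. Bayes' rule gives

$$
\Phi(ha)-r(h,a)=\sum_v\omega_v(ha)\left(1-\frac{\bar\mu(a\mid h)}{\mu_v(a\mid h)}\right)\{Y_v(ha)-\Phi(ha)\}.
$$

The factor in parentheses has absolute value at most $\delta$. Cauchy–Schwarz and the law of total variance yield

$$
|\Phi(ha)-r(h,a)|\le\delta\operatorname{Var}_{\bar\mu}(X\mid ha)^{1/2}. \tag{C.1}
$$

Define $S_0=0$, $D_n=1+2\delta\sqrt{S_{n-1}}$ and $S_n=S_{n-1}+D_n^2/4$. By induction, a history with at most $n$ tokens remaining satisfies

$$
\operatorname*{osc}_a\Phi(ha)\le D_n,\qquad \operatorname{Var}_{\bar\mu}(X\mid h)\le S_n.
$$

The first bound follows from (C.1), and the second from total variance.

Since $S_n\le(1+2\delta^2)S_{n-1}+1/2$, we have $S_T\le(T/2)e^{2\delta^2T}$. Each increment of the martingale $\Phi$ is at most the corresponding $D_n$ in absolute value. Thus

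$$
\operatorname{osc}X\le2\sum_{n=1}^TD_n\le4\sqrt{TS_T}\le3Te^{\delta^2T}.
$$

The objective bound follows from (A.3). □

### C.2 Proof of Theorem 5(b)

Take $K=3$, uniform priors, and responses of exactly $T$ tokens from $\{+,-\}$. Let

$$
\mu_v(\pm\mid h)=\tfrac12\{1\pm\eta g_v(h)\},\qquad |g_v(h)|\le1.
$$

Here $\eta=c'\delta$ for a small absolute constant $c'\le1/3$, so the versions agree within a factor $1+\delta$. Below, $|\cdot|$ is the Euclidean norm and $\circ$ is the coordinatewise product.

**Step 1: pass to a dual recursion.** Start from $y=(1,-1,0)$ at the root, and define

$$
s(h,a)=\mu(a\mid h)\cdot y(h),\qquad y(ha)=\mu(a\mid h)\circ y(h)-s(h,a)\,\omega(h).
$$

Every $y(h)$ has coordinate sum zero. Hence $s(h,-)=-s(h,+)$, and $y\cdot Y=0$ at complete responses. Also

$$
y(h)\cdot Y(h)=\sum_a\{y(ha)\cdot Y(ha)+s(h,a)r(h,a)\}.
$$

Summing over the tree, the root difference $\Delta=Y_0-Y_1$ equals $\sum_hs(h,+)\{r(h,+)-r(h,-)\}$.

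The linear map from $X$ modulo constants to the differences $r(h,+)-r(h,-)$ is injective by (A.9). Both spaces have dimension $2^T-1$, so it is onto. We can therefore choose $X$ with $\|r\|=1$ and $\Delta=\sum_h|s(h,+)|$. Taking $g_v=\operatorname{sign}y_v$ at the last position gives

$$
\Delta\ge\frac\eta2\sum_{h\text{ of length }T-1}|y(h)|. \tag{C.2}
$$

It remains to make this sum large by choosing $g$ at the earlier positions.

**Step 2: introduce a potential.** At a history with $y\ne0$, let $\hat y=y/|y|$, and let $\nu$ be the probability vector proportional to $(1/m_v)_v$. Define

$$
z(g)=\hat y\circ g-(\hat y\cdot g)\,\omega,\qquad
H(g)=\tfrac13|g|^2-2\sum_v\nu_vg_v^2+(\nu\cdot g)^2.
$$

Then $y(h\pm)=\tfrac12|y|\{\hat y\pm\eta z(g)\}$.

Given $g^0\in[-\frac14,\frac14]^3$, set $g=g^0-(\hat y\cdot z(g^0))\mathbf 1$. We have $|g_v|\le1$, because $|\hat y\cdot z(g^0)|\le(1+\sqrt3)/4$. Since $z(\mathbf 1)=\hat y$, the vector $z(g)$ is the component of $z(g^0)$ orthogonal to $\hat y$. Thus

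$$
|y(h\pm)|=\tfrac12|y(h)|\,(1+\eta^2|z(g)|^2)^{1/2}>0. \tag{C.3}
$$

Let $\Psi(h)\in(0,1]$ be the harmonic mean of the $m_v(h)$ divided by their geometric mean. It equals one at the root, and

$$
\frac{\Psi(h\pm)}{\Psi(h)}=\Bigl(\sum_v\frac{\nu_v}{1\pm\eta g_v}\Bigr)^{-1}\prod_v(1\pm\eta g_v)^{-1/3}.
$$

Taylor expansion shows that the average of the two logarithms is $\eta^2H(g)/2+O(\eta^3)$, with an absolute implied constant. For $\sigma\in(0,1]$, (C.3) and the arithmetic–geometric mean inequality give

$$
\sum_\pm|y(h\pm)|\Psi(h\pm)^\sigma
\ge|y(h)|\Psi(h)^\sigma\exp\left\{\frac{\eta^2}2\bigl(|z(g)|^2+\sigma H(g)\bigr)-O(\eta^3)\right\}. \tag{C.4}
$$

**Step 3: obtain a uniform gain.** Consider the compact set of triples $(\omega,\nu,\hat y)$ in which $\omega,\nu$ lie in the closed simplex, $\omega_v\nu_v$ is independent of $v$, and $\hat y$ is a unit vector with sum zero. It contains every triple arising in Step 2. We show that each point admits a $g^0$ for which $z(g)\ne0$ or $H(g)>0$.

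Suppose $z(g)=0$ for every $g^0$. Write $\mathbf 1_v$ for a coordinate vector. Then $z(\mathbf 1_v)=\hat y_v(\mathbf 1_v-\omega)$ is a multiple of $\hat y$ for each $v$. At least two coordinates of $\hat y$ are nonzero, say coordinates 0 and 1. Both $\mathbf 1_0-\omega$ and $\mathbf 1_1-\omega$ are then multiples of $\hat y$. This forces $\hat y=\pm(1,-1,0)/\sqrt2$ and $\omega_2=0$, and hence $\omega_v\nu_v=0$ for all $v$.

Take $g^0=(\omega_0,-\omega_1,0)/4$. Then $\hat y\cdot z(g^0)=\omega_1g^0_0+\omega_0g^0_1=0$, so $g=g^0$. Every $\nu_vg_v$ is zero, and therefore $H(g)=|g|^2/3>0$.

By continuity and compactness, there is a $c''\in(0,1]$ such that each point admits a choice with $|z(g)|^2\ge c''$ or $H(g)\ge c''$. Since $H\ge-2$, setting $\sigma=c''/4$ gives $|z(g)|^2+\sigma H(g)\ge\sigma c''$ in both cases.

**Step 4: conclude.** Make this choice recursively at every history before the last position. If $c'$ is small enough, the exponential factor in (C.4) is at least $e^{\sigma c''\eta^2/4}$. Since $\Psi\le1$, (C.2) gives

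$$
\Delta\ge\frac\eta{\sqrt2}\exp\{\sigma c''\eta^2(T-1)/4\}.
$$

We have $\operatorname{osc}X\ge\Delta$. Conditioning on the uniformly chosen version also gives $\operatorname{Var}_{\bar\mu}(X)\ge\Delta^2/6$.

Take $\pi^*=\bar\mu$ and $\pi=\pi_\zeta$, and let $\zeta\to0$. The first inequality in (5) requires a constant of at least $\Delta$. By (A.3), the second requires at least $\sqrt{2/3}\,\Delta$. Both exceed $c_0\delta e^{c_0\delta^2T}$ for a sufficiently small absolute $c_0$. □

## D Proofs of the Corollaries

**Proof of Corollary 3.** In (a), the bound on $\varepsilon$ is the triangle inequality for oscillation. The scores have mean zero under the learner, so the normal equations for $w$ are

$$
\Bigl(\sum_hd(h)\,\mathbb E_{a\sim\pi_\theta}\psi\psi^\top\Bigr)w=M(\theta).
$$

Their minimum-norm solution is zero when $M(\theta)=0$.

In (b), the update vanishes exactly when $A+\xi$ is constant in $a$ at every history. In that case $\varepsilon(\pi)=\max_h\operatorname{osc}_a\xi$. Conversely, any policy is a zero for $\xi=-A$ evaluated at that policy. Optimality of the constants therefore follows from Theorem 1. □

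**Proof of Corollary 6.** The responses have law $\bar\mu$, so the pooled update is (2) with the single version $\bar\mu$. By (7), this version inherits (B1) and (B3). Parts (a) and (b) are thus Theorems 1 and 4 with $K=1$.

For (c), we now have $r(h,a)=\mathbb E_{\bar\mu}[X\mid ha]$. Orthogonality of martingale increments gives the standard decomposition

$$
\beta^2\operatorname{Var}_{\bar\mu}(X)=\sum_hd(h)\operatorname{Var}_{a\sim\bar\mu(\cdot\mid h)}A(h,a).
$$

Let $I=\sum_\tau(\pi-\pi^*)X=D_{\rm KL}(\pi\|\pi^*)+D_{\rm KL}(\pi^*\|\pi)$. Center $X$ under $\bar\mu$ and apply Cauchy–Schwarz. The inequality $(p-q)^2/\max(p,q)\le(p-q)\log(p/q)$ then gives

$$
I^2\le\operatorname{Var}_{\bar\mu}(X)\sum_\tau\frac{(\pi-\pi^*)^2}{\bar\mu}\le C\,I\operatorname{Var}_{\bar\mu}(X).
$$

Hence $J(\pi^*)-J(\pi)\le\beta I\le\beta C\operatorname{Var}_{\bar\mu}(X)$, which is (c). □
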